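# Ordering Many Hierarchical Tiles at the Threshold of a Single Tile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gionis, Mannila, and Seppänen stated that spectral ordering recovers the structure of 0–1 data generated by hierarchical tiles, provided the tiles cut the rows and columns into a bounded number of large, strongly separated blocks. We give a polynomial-time spectral algorithm that allows many tiles, nested to any depth. It recovers the blocks exactly if they have at least logarithmic size and are separated by sums over ranges of an unknown ordering.

We apply this to $n\times n$ tilings that can be made geometric and have blocks of at least logarithmic size. Suppose that every tile has $s$ consecutive rows and $s$ consecutive columns free of exceptions, and that tiles sharing a row or a column differ in probability by at least $\delta$. If $\delta^2s^2\ge c\,n\log^4n$, then with high probability we find orderings that make all tiles geometric. Up to logarithmic factors, this is the conjectured computational threshold for a single tile. We also give lower bounds for both terms of our separation condition, one unconditional and one assuming the bipartite planted clique conjecture.

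## 1 Introduction

A 0–1 matrix is often best summarized by a few rectangles of unusual density. The hierarchical tiles of Gionis, Mannila, and Seppänen [6] turn this into a probability model: a tile is a rectangle with a probability of 1s, and it may contain smaller tiles as exceptions. The summary is easy to read when the tiles are *geometric*, that is, when they occupy consecutive rows and columns. Data rarely come in such an order, so the order has to be found.

Rows that meet the same tiles form a *block*, and likewise for columns. The main result of [6], Theorem 1 there, says that sorting by Fiedler vectors finds the correct ordering under two assumptions. Every block must hold a constant fraction of the rows or columns, and the expected similarities within and between blocks must differ by a constant fraction of their possible range.

Later work on block models has weakened both assumptions. Consider dense $n\times n$ data. Let $h$ be the size of the smallest block, and let $\Delta$ be the least Euclidean distance between the expected rows, or columns, of different blocks. Up to logarithmic factors, the best general conditions we know for recovery in polynomial time are

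$$\Delta^2\gtrsim \min\{n/h,\ \sqrt n\}, \tag{1}$$

and there is evidence that they are optimal for balanced block models with no further structure [5, 7, 18]. For tilings, however, (1) measures the wrong thing. The edges of unrelated tiles slice each other's rows, so blocks become thin even when all tiles are large.

In this paper we show that the size of the tiles can take the place of the size of the blocks. Both of our theorems assume that blocks have at least logarithmic size.

Theorem 1 recovers the blocks. For a square matrix with $k$ blocks, it suffices that any two rows of different blocks have expected sums differing by about $(n+\sqrt k\,|J|)^{1/2}$, times logarithmic factors, on some range $J$ of columns, and likewise for columns. The ranges refer to orderings that the algorithm does not know. No condition is placed on singular values or on the depth of nesting. The model of [6] is a special case, as long as each dimension is at least polylogarithmic in the other.

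Theorem 2 makes the tiles themselves geometric. It assumes that this is possible, that tiles sharing a row or a column differ in probability by at least $\delta$, and that each tile has a horizontal and a vertical band of width $s$ free of exceptions. Its condition is
$$\delta^2s\gtrsim (n/s)\log^4 n .$$
On a staggered array of $r\times r$ tiles, (1) asks for $\Delta^2\gtrsim r^2$ when $r\le n^{1/4}$, whereas we need $\Delta^2\gtrsim r\log^4n$.

Our algorithm is not the Fiedler method. It alternates between rows and columns, and projects each side onto leading singular vectors together with the current grouping of the other side. The main step is an inequality showing that confusion among rows can persist only if there is confusion among columns, and conversely. The confusion therefore shrinks geometrically, even when neither side satisfies (1).

Section 2 fixes the model and the separation condition. Section 3 gives the algorithms and proves the two theorems. Section 4 contains examples and lower bounds, Section 5 discusses earlier work, and Section 6 concludes.

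## 2 Problem Description

The data matrix $A$ has a set $R$ of $m$ rows and a set $C$ of $n$ columns. We put $N=m+n$ and $\ell=\lceil\log_2N\rceil$, and assume throughout that $N$ exceeds a large absolute constant. For a matrix $M$, we write $M_i$ for row $i$, $M[X,Y]$ for a submatrix, and $\|M\|$ for the spectral norm. A subscript $Y$ on a norm or inner product restricts it to the coordinates in $Y$.

**Tiles.** A *tiling* is a rooted tree of $K$ tiles $\tau=(X_\tau,Y_\tau,p_\tau)$. The rectangle $X_\tau\times Y_\tau$ of the root is $R\times C$. The children of a tile, called its *exceptions*, have pairwise disjoint rectangles inside that of their parent. The *owner* of a position $(i,j)$ is the deepest tile containing it, and $P_{ij}$ is the probability of the owner. The entries of $A$ are independent bits with means $P_{ij}$, and we write $E=A-P$. The algorithm is given a number $p\in(0,1]$ with $p_\tau\le p$ for all $\tau$. One can always take $p=1$, and a smaller value gives better results for sparse data.

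**Blocks and orderings.** A *row block* is a maximal set of rows that belong to the same sets $X_\tau$. Column blocks are defined in the same way. Let $k$ be the larger of the numbers of row blocks and column blocks. Rows of one block are equal in $P$, as are columns of one block, so $P$ has rank at most $k$. We exclude the trivial case $k=1$.

A *range* of an ordering is a set of consecutive elements. An ordering *respects the blocks* if every block is a range; this is the notion used in Lemma 2 of [6]. A tile is *geometric* if $X_\tau$ and $Y_\tau$ are ranges. A tiling is *orderable* if some pair of orderings makes all its tiles geometric. In that case $k\le 2K$.

**Separation.** Let $c$ be a sufficiently large absolute constant. Fix orderings of the rows and columns and a number $\omega>0$. Consider rows $i,i'$ in different blocks, and put $d=P_i-P_{i'}$. The rows are *separated* if some range $J$ of columns satisfies

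$$\Big(\sum_{j\in J}d_j\Big)^2\ \ge\ c\,p\,\ell^2\big(\omega\,\ell^2N+\sqrt k\,|J|\big), \tag{2}$$

or if

$$\|d\|^2\ \ge\ c\,p\,\ell^2\big(N/h+\sqrt k\big), \tag{3}$$

where $h$ is the size of the smaller of their two blocks. Separation of columns is defined symmetrically, with $1/\omega$ in place of $\omega$. The tiling is *separated* if, for some choice of the orderings and of $\omega$, all pairs of rows and all pairs of columns from different blocks are separated.

Condition (2) is the new one, and it does not involve block sizes. Alternative (3) is included so that the result also contains the usual spectral condition, up to logarithmic factors. The parameter $\omega$ lets a strong separation of columns compensate for a weak separation of rows. Since $|d_j|\le p$, either condition implies $pN\ge\ell$.

## 3 Algorithms

### 3.1 Ordering the Blocks

We describe the operations on rows. The operations on columns are obtained by transposition.

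**Splitting.** Put $q=1/(3\ell)$. Independently of each other and of the data, the rows are assigned to sets $R^s,R^r,R_1,\dots,R_\ell$ with probabilities $1/3,1/3,q,\dots,q$. The rows of $R^s$ supply singular vectors, and those of $R^r$ serve as references. The columns are split into $C^s,C^r,C_1,\dots,C_\ell$ in the same way.

**Grouping.** The procedure $\mathrm{Group}(X,Y,\Pi)$ takes a set $X$ of rows, a set $Y$ of columns, and an orthogonal projection $\Pi$ of $\mathbb R^Y$. All rows are restricted to $Y$.

For distinct $u,v\in R^r$, let $y=\Pi(A_u-A_v)$. The *probe* $z_{uv}$ is obtained from $y/\|y\|$ by setting to zero all coordinates of absolute value greater than $\sqrt{p/\ell}$. If $y=0$, the probe is $0$. Rows $i,i'\in X$ are *close* if
$$|\langle A_i-A_{i'},z_{uv}\rangle|\le 10\sqrt{p\ell}\qquad\text{for all distinct }u,v\in R^r\setminus\{i,i'\}.$$
The procedure picks an unassigned row of $X$ as a pivot, and forms a part from it and all unassigned rows close to it. It repeats this until $X$ is partitioned.

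**Updating.** We use the following bound of Lei and Rinaldo [8, Theorem 5.2]. There is an absolute constant $c_0$ such that, for a random graph on $N$ vertices with independent edges of probability at most $p$, where $pN\ge\log N$, the adjacency matrix is within spectral distance $c_0\sqrt{pN}$ of its mean with probability at least $1-N^{-2}$. For the bipartite graph of $A$ this gives

$$\Pr(\|E\|\le\theta)\ge1-N^{-2},\qquad\theta=c_0\sqrt{pN}. \tag{4}$$

The procedure $\mathrm{Update}(X,\mathcal Y)$ takes a set $X$ of rows and a partition $\mathcal Y$ of a set $Y$ of columns. Let $V$ be the span of the right singular vectors of $A[R^s,Y]$ with singular value greater than $\theta$. Let $\Pi$ project onto the span of $V$ and the indicator vectors of the parts of $\mathcal Y$. The procedure returns $\mathrm{Group}(X,Y,\Pi)$.

**The algorithm.**

1. Split the rows and columns. Let $\mathcal C_1$ be the partition of $C_1$ with a single part.
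2. For $t=1,\dots,\ell$, compute $\mathcal R_t=\mathrm{Update}(R_t,\mathcal C_t)$ and then, if $t<\ell$, compute $\mathcal C_{t+1}=\mathrm{Update}(C_{t+1},\mathcal R_t)$.
3. Partition all rows by $\mathrm{Group}(R,C_\ell,\Pi)$, where $\Pi$ projects onto the vectors constant on each part of $\mathcal C_\ell$. Partition all columns in the same way, using $\mathcal R_\ell$.
4. List the rows and the columns part by part.

The algorithm uses only $A$ and $p$. It performs $O(\ell)$ singular value decompositions and polynomially many further arithmetic operations.

For the analysis, assume that the tiling is separated and that every block has at least $100\ell$ elements. In the rest of this subsection, ranges refer to the orderings in the definition of separation. Each lemma also holds with rows and columns exchanged and $\omega$ replaced by $1/\omega$.

For a set $J$ of columns, let $f_J(j)$ be the fraction of the block of $j$ that lies in $J$. The vector $f_J$ is constant on blocks, is additive over disjoint sets $J$, and has coordinate sum $|J|$. If $d$ is constant on blocks, then $\langle d,f_J\rangle=\sum_{j\in J}d_j$.

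For each pair of rows satisfying (2), fix one such range $J$ and put $S=|\sum_{j\in J}d_j|$. We first check that splitting preserves the hypotheses.

**Lemma 1.** *With probability at least $1-N^{-2}$, the split has the following properties and their transposes.*

*(a) Each of $R^s$ and $R^r$ contains at least one sixth of every row block.*

*(b) Let $Y$ be one of $C_1,\dots,C_\ell$. Every pair of rows satisfying (2) has $|\langle d,f_J\rangle_Y|\ge qS/2$ and $\|f_J\|_Y^2\le2q|J|$. Every pair satisfying (3) has $\|d\|_Y^2\ge q\|d\|^2/2$.*

*Proof.* By Chernoff's bound, each requirement in (a) fails with probability at most $e^{-100\ell/24}\le N^{-4}$.

The quantity $\langle d,f_J\rangle_Y$ is a sum of independent terms. Its mean is $\pm qS$, its variance is at most $qp^2|J|$, and each term is within $p$ of its mean. Since $S\le p|J|$, Bernstein's inequality bounds the probability of a deviation of $qS/2$ by
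$$2\exp\Big(-\frac{qS^2}{10p^2|J|}\Big)\le2e^{-c\ell/30}.$$
Next, $|J|\ge S^2/(p^2|J|)\ge c\ell^2$, and $\|f_J\|_Y^2\le\sum_{j\in Y}f_J(j)$. This sum exceeds twice its mean $q|J|$ with probability at most $e^{-q|J|/3}\le e^{-c\ell/9}$. Finally, under (3), $\|d\|_Y^2$ falls below half its mean with probability at most $\exp(-q\|d\|^2/(8p^2))\le e^{-c\ell/24}$. For large $c$, a union bound completes the proof. ∎

From now on we fix a split with these properties. Put
$$\rho=100\sqrt{p\ell}\;k^{1/4}.$$
A projected row can carry noise of squared norm about $pk$. The next lemma shows that the probes nevertheless resolve squared distances of about $p\ell\sqrt k$.

**Lemma 2.** *Fix $X$, $Y$, and a projection $\Pi$ of rank at most $2k$. With probability at least $1-N^{-3}$ over $A[X\cup R^r,Y]$, the partition $\mathrm{Group}(X,Y,\Pi)$ has the following properties.*

*(a) Its number of parts is at most the number of blocks that meet $X$.*

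*(b) Any two rows $i,i'$ in one part satisfy $\|\Pi(P_i-P_{i'})\|\le2\rho$.*

*Proof.* All vectors are restricted to $Y$. Take distinct rows $i,i'\in X$ and distinct $u,v\in R^r\setminus\{i,i'\}$, and condition on $A_u,A_v$. Then $\langle E_i-E_{i'},z_{uv}\rangle$ is a sum of independent centered terms bounded by $\sqrt{p/\ell}$, with total variance at most $2p$. By Bernstein's inequality,

$$|\langle E_i-E_{i'},z_{uv}\rangle|\le10\sqrt{p\ell} \tag{5}$$

except with probability $2e^{-9\ell}$. Hence (5) holds for all such quadruples except with probability $2N^{-5}$. Rows of one block are then close. The pivots therefore lie in distinct blocks, which proves (a).

Now let $d=P_i-P_{i'}$ have $D=\|\Pi d\|>\rho$. By Lemma 1(a), we can choose $10\ell$ disjoint pairs $(u,v)$ in $R^r\setminus\{i,i'\}$ with $u$ in the block of $i$ and $v$ in the block of $i'$. For such a pair, $y=\Pi d+\Pi e$ with $e=E_u-E_v$, and
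$$\mathbb E\|\Pi e\|^2\le4pk,\qquad\mathbb E\langle\Pi d,e\rangle^2\le2pD^2 .$$
By Markov's inequality, with probability at least $1/2$ we have both $\|\Pi e\|\le4\sqrt{pk}$ and $|\langle\Pi d,e\rangle|\le D^2/2$. The pairs are independent, so one of them has both properties except with probability $2^{-10\ell}\le N^{-10}$. For that pair, the unit vector $x=y/\|y\|$ satisfies
$$\langle d,x\rangle\ge\frac{D^2/2}{D+4\sqrt{pk}}\ge\min\Big\{\frac D4,\frac{D^2}{16\sqrt{pk}}\Big\}>25\sqrt{p\ell}.$$
Every coordinate removed from $x$ has $|x_j|\le x_j^2\sqrt{\ell/p}$. Thus $\|x-z_{uv}\|_1\le\sqrt{\ell/p}$, and so $|\langle d,x-z_{uv}\rangle|\le\sqrt{p\ell}$. Together with (5), this gives $\langle A_i-A_{i'},z_{uv}\rangle>14\sqrt{p\ell}$, so $i$ and $i'$ are not close.

By a union bound over $i,i'$, every row is within projected distance $\rho$ of its pivot, which proves (b). The total failure probability is at most $2N^{-5}+N^{-8}$. ∎

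The singular vectors need not capture any particular row of $P$. We only need a bound on the spectral norm of what they miss.

**Lemma 3.** *Suppose $\|E\|\le\theta$. In every call of* Update, *$\dim V\le k$ and $\|P[R,Y](I-\Pi)\|\le5\theta$.*

*Proof.* Since $P$ has rank at most $k$, at most $k$ singular values of $A[R^s,Y]$ exceed $\theta$. A unit vector $x$ orthogonal to $V$ has $\|A[R^s,Y]x\|\le\theta$, and hence $\|P[R^s,Y]x\|\le2\theta$. Rows of one block are equal in $P$, so Lemma 1(a) gives $\|P[R,Y]x\|^2\le24\theta^2$. The range of $I-\Pi$ is orthogonal to $V$, and the claim follows. ∎

We measure progress by the *impurity* of a partition $\mathcal Y$:
$$\Phi(\mathcal Y)=\sum_{Z\in\mathcal Y}\frac1{|Z|}\,\big|\{(j,j')\in Z\times Z: j\text{ and }j'\text{ lie in different blocks}\}\big| .$$
It is at most $N$. If some part $Z$ meets two blocks, it is at least $2(|Z|-1)/|Z|\ge1$.

The next lemma is where ranges are used. Each row may choose its own range, and yet the total is controlled by the impurity of the columns.

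**Lemma 4.** *Let $\mathcal Y$ be a partition of a set $Y$ of columns. Let $M$ be a matrix with columns indexed by $Y$ such that $M\mathbf 1_Z=0$ for all $Z\in\mathcal Y$. Then*
$$\sum_i\ \max_{J\text{ a range}}\langle M_i,f_J\rangle_Y^2\ \le\ 4\ell^2\,\|M\|^2\,\Phi(\mathcal Y).$$

*Proof.* For $f\in\mathbb R^Y$, subtracting from $f$ its mean on each part does not change $Mf$. Therefore
$$\|Mf\|^2\le\|M\|^2\sum_{Z\in\mathcal Y}\frac1{2|Z|}\sum_{j,j'\in Z}\big(f(j)-f(j')\big)^2 .$$
Let $\mathcal D$ be any partition of $C$. For each $j$, the numbers $(f_L(j))_{L\in\mathcal D}$ form a probability vector that depends only on the block of $j$. So $\sum_{L\in\mathcal D}(f_L(j)-f_L(j'))^2$ is $0$ if $j$ and $j'$ share a block, and is at most $2$ otherwise. It follows that

$$\sum_{L\in\mathcal D}\sum_i\langle M_i,f_L\rangle_Y^2\le\|M\|^2\,\Phi(\mathcal Y). \tag{6}$$

For $e=0,\dots,\ell$, let $\mathcal D_e$ cut the ordered columns into consecutive ranges of length $2^e$, the last possibly shorter. Every range $J$ is a disjoint union of at most $2\ell$ of these dyadic ranges. By the Cauchy–Schwarz inequality,
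$$\max_J\langle M_i,f_J\rangle_Y^2\le2\ell\sum_{e=0}^{\ell}\sum_{L\in\mathcal D_e}\langle M_i,f_L\rangle_Y^2 .$$
Sum over $i$, and apply (6) to each of the $\ell+1\le2\ell$ partitions. ∎

**Lemma 5.** *Suppose $\|E\|\le\theta$. Let $\mathcal Y$ be a partition of $Y=C_t$, and suppose that $\mathcal X=\mathrm{Update}(X,\mathcal Y)$ has property (b) of Lemma 2. Then*
$$\Phi(\mathcal X)\le\frac{\Phi(\mathcal Y)}{2\omega}.$$

*Proof.* Restrict all vectors to $Y$, and put $M=P[R,Y](I-\Pi)$. This matrix satisfies the hypothesis of Lemma 4, and $\|M\|\le5\theta$ by Lemma 3. Let $i,i'$ be rows of different blocks in one part of $\mathcal X$, and let $d=P_i-P_{i'}$. Then $\|\Pi d\|\le2\rho$ and $(I-\Pi)d=M_i-M_{i'}$.

This pair cannot satisfy (3). Indeed, each of the rows $M_i$ and $M_{i'}$ occurs at least $h$ times in $M$, so each has squared norm at most $25\theta^2/h$. Hence $\|d\|_Y^2\le4\rho^2+100\theta^2/h$. But under (3), Lemma 1 gives, for large $c$,

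$$\|d\|_Y^2\ge\tfrac c6\,p\ell\,(N/h+\sqrt k)>4\rho^2+100\theta^2/h . \tag{7}$$

So the pair satisfies (2). For large $c$, the second term of (2) gives $S^2\ge128\rho^2|J|/q$. By Lemma 1,

$$2\rho\,\|f_J\|_Y\le2\rho\sqrt{2q|J|}\le qS/4,\qquad|\langle d,f_J\rangle_Y|\ge qS/2 . \tag{8}$$

Consequently $|\langle M_i-M_{i'},f_J\rangle_Y|\ge qS/4$. Let $g_i$ be the maximum of $|\langle M_i,f_L\rangle_Y|$ over all ranges $L$. The first term of (2) now gives
$$2g_i^2+2g_{i'}^2\ge(qS/4)^2\ge c\,\omega\,p\ell^2N/144 .$$
Sum this over the ordered pairs counted by $\Phi(\mathcal X)$, with the same weights $1/|Z|$. By Lemma 4,
$$\frac{c\,\omega\,p\ell^2N}{144}\,\Phi(\mathcal X)\le4\sum_ig_i^2\le400\,c_0^2\,p\ell^2N\,\Phi(\mathcal Y).$$
The claim follows for large $c$. ∎

We can now prove the first main result.

**Theorem 1.** *Suppose that the tiling is separated and that every block has at least $100\ell$ elements. With probability at least $1-1/N$, over the data and the split, the algorithm finds the row blocks and the column blocks exactly. In particular, its orderings respect the blocks.*

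*Proof.* Fix a split as in Lemma 1. The computation of $\mathcal R_t$ reads only the entries in $(R^s\cup R^r\cup R_t)\times C_t$. The computation of $\mathcal C_{t+1}$ reads only those in $R_t\times(C^s\cup C^r\cup C_{t+1})$. These $2\ell-1$ sets of entries are pairwise disjoint.

Within a row update, $\Pi$ depends on earlier updates and on the rows of $R^s$, while Group reads only rows of $R^r\cup R_t$. The same holds for column updates. So in step 2 each projection is independent of the entries that Group reads with it. By Lemma 2, applied conditionally on $\Pi$, each call has probability at most $N^{-3}$ of having $\operatorname{rank}\Pi\le2k$ and violating the conclusions of that lemma. We exclude these events, and also the event $\|E\|>\theta$.

By induction, using Lemmas 2(a) and 3, every partition in step 2 has at most $k$ parts and every projection has rank at most $2k$. Lemma 5 and its transpose then give
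$$\Phi(\mathcal C_{t+1})\le\frac\omega2\,\Phi(\mathcal R_t)\le\frac14\,\Phi(\mathcal C_t).$$
Thus $\Phi(\mathcal C_\ell)\le N4^{1-\ell}<1$. It follows that $\Phi(\mathcal C_\ell)=0$, and then $\Phi(\mathcal R_\ell)=0$ by Lemma 5. So no part meets two blocks, and there are no more parts than blocks. Hence $\mathcal C_\ell$ and $\mathcal R_\ell$ are the partitions of $C_\ell$ and $R_\ell$ induced by the blocks.

For step 3, let $Y=C_\ell$, and let $\Pi^*$ project onto the vectors of $\mathbb R^Y$ that are constant on blocks. This projection does not depend on $A$. Lemma 2 therefore applies to $\mathrm{Group}(R,Y,\Pi^*)$, and we exclude its failure event as well. We have just shown that this is the call the algorithm makes.

For rows in different blocks, $\|\Pi^*d\|=\|d\|_Y$. This exceeds $2\rho$: use (7) if the pair satisfies (3), and (8) if it satisfies (2). Both inequalities rely only on separation and Lemma 1. So no part meets two blocks, and by Lemma 2(a) the parts are the row blocks. The columns are treated in the same way.

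The total failure probability is at most $2N^{-2}+(2\ell+1)N^{-3}\le1/N$. ∎

The simple tiling model of [6] is a special case. There $k=O(1)$, all blocks have linear size, and the expected Hamming similarity of two rows is at least $s_1$ within blocks and at most $s_2$ between blocks, with $s_1-s_2=\Theta(n)$. This expected similarity equals $n/2+2\langle P_i-\frac12\mathbf 1,P_{i'}-\frac12\mathbf 1\rangle$, which implies $\|d\|^2\ge s_1-s_2$ for rows in different blocks. So some column block $J$ has $|\sum_{j\in J}d_j|\ge\|d\|^2/k=\Omega(n)$. The same holds for columns, with $m$ in place of $n$. Take orderings that respect the blocks, $p=1$, and $\omega=n/m$. Then (2) holds on both sides once $\min(m,n)$ is a large enough multiple of $\ell^4$.

### 3.2 Making the Tiles Geometric

A tile is a union of blocks, so it remains to put the blocks in the right order. We consider orderable tilings that satisfy the following assumptions, for some $\delta>0$ and positive integers $a,b$.

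(i) Two different tiles that share a row or a column have probabilities at least $\delta$ apart.

(ii) In some orderings that make all tiles geometric, every tile, including the root, has $a$ consecutive rows and $b$ consecutive columns that meet none of its exceptions. We call these its *row band* and *column band*.

Tiles may be much larger than their bands, and may be nested to any depth. Since there are at least two tiles, $\delta\le p$. In this subsection ranges refer to the orderings in (ii).

A tile owns its column band in each of its rows. Hence the tiles that contain a given row have disjoint column bands, and there are at most $n/b$ of them.

**Lemma 6.** *For rows $i,i'$ in different blocks, $P_i-P_{i'}$ is constant, with absolute value at least $\delta$, on some range of at least $b/4$ columns.*

*Proof.* Let $w\ge1$ be the number of tiles that contain exactly one of the two rows. The tiles containing a position form a path from the root to its owner. Therefore
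$$P=\sum_\tau\big(p_\tau-p_{\mathrm{parent}(\tau)}\big)\mathbf 1_{X_\tau}\mathbf 1_{Y_\tau}^T,$$
where the parent of the root is given probability $0$. So $d=P_i-P_{i'}$ is a linear combination of the indicators of $w$ ranges. Its support splits into fewer than $2w$ ranges on each of which $d$ is constant.

We may assume that at least $w/2$ tiles contain $i$ but not $i'$. Let $\tau$ be one of them, and let $j$ be in its column band. Then $\tau$ owns $(i,j)$, while $(i',j)$ is owned by another tile that shares column $j$ with $\tau$. By (i), $|d_j|\ge\delta$. The bands are disjoint, so there are at least $wb/2$ such columns. One of the fewer than $2w$ ranges contains at least $b/4$ of them. ∎

**Lemma 7.** *For every tile $\tau$, some block of at least $ab/(2n)$ rows lies in $X_\tau$ and meets no exception of $\tau$.*

*Proof.* Every tile has at least $a$ rows. So a tile that meets the row band of $\tau$ contains the first or the last row of that band. There are at most $2n/b$ such tiles. Each cuts the band in at most one place, and the root does not cut it. The band therefore meets at most $2n/b$ blocks, and one of them has at least $ab/(2n)$ rows. All rows of this block meet the same tiles as some row of the band. ∎

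The algorithm now continues as follows, using $\delta$ as a further input. Call a row block $B$ *heavy* if $|B|\ge200p\ell/\delta^2$. For every heavy $B$ and every column $j$, compute the mean $\bar A(B,j)$ of the entries in $B\times\{j\}$. Form a graph on the pairs $(B,j)$, joining two pairs if they have the same block or the same column and their means differ by less than $\delta/2$. For each connected component, record the set of columns that occur in it.

Finally, order the columns so that all recorded sets are ranges. Given a family of subsets, the algorithm of Booth and Lueker [2] finds such an ordering in polynomial time whenever one exists. The rows are ordered symmetrically.

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Suppose that an orderable tiling satisfies (i) and (ii), that every block has at least $100\ell$ elements, and that*

$$\delta^2ab\ge c_1\,p\,\ell^4N,\qquad\delta^2\min(a,b)\ge c_1\,p\,\ell^2\sqrt K . \tag{9}$$

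*Then, given $A$, $p$, and $\delta$, the algorithm finds orderings that make every tile geometric, with probability at least $1-2/N$. If $a=b=s$, then (9) reduces to the single condition*
$$\delta^2s^2\ge c_1\,p\,\ell^4N,$$
*which involves neither the number of tiles nor their depth.*

*Proof.* Put $\omega=b/a$. The range $J$ of Lemma 6 has $S\ge\delta|J|\ge\delta b/4$. By (9) and $k\le2K$,
$$S^2\ge\frac{\delta^2b^2}{16}\ge\frac{c_1}{16}\,p\,\omega\,\ell^4N,\qquad S^2\ge\frac{\delta^2b}{4}|J|\ge\frac{c_1}{6}\,p\,\ell^2\sqrt k\,|J| .$$
So (2) holds if $c_1\ge32c$. The same argument applies to columns, with $1/\omega=a/b$. By Theorem 1, the blocks are found with probability at least $1-1/N$.

For a true heavy block $B$ and a column $j$, Bernstein's inequality shows that $\bar A(B,j)$ differs from its expectation by $\delta/4$ or more with probability at most $2\exp(-|B|\delta^2/(35p))\le2N^{-5}$. We exclude these events and their transposes. They concern the true blocks, so no independence from the first stage is needed.

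All positions of $B\times\{j\}$ have the same owner, which we call the owner of $(B,j)$. By (i), two pairs with a common block or column are joined exactly when they have the same owner.

The pairs owned by a tile $\tau$ are connected. To see this, fix a column $j_0$ in the column band of $\tau$. If $\tau$ owns $(B,j)$ and $(B',j')$, then it also owns $(B,j_0)$ and $(B',j_0)$, and these link the two pairs.

By (9), the block of Lemma 7 is heavy, and $\tau$ owns its pair with every $j\in Y_\tau$. So the components correspond to the tiles, and the recorded sets are exactly the sets $Y_\tau$. The tiling is orderable, so the Booth–Lueker algorithm makes all of them ranges. The same holds for the sets $X_\tau$.

For the last statement, every tile owns the $ab$ positions where its two bands cross, so $K\le mn/(ab)$. If $a=b=s$, then $\sqrt K\le N/s$, and the first inequality of (9) implies the second. ∎

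## 4 Examples and Lower Bounds

**Staggered tiles.** Let $r\ge2$, $s=rh$, and $m=n=(2r+1)s$, with $h\ge100\ell$. The root has probability $1/2$. For $0\le\alpha,\beta<r$, place an $s\times s$ tile whose first row is $2\alpha s+\beta h+1$ and whose first column is $2\beta s+\alpha h+1$. Give it probability $\frac12+\delta(1+((\alpha+\beta)\bmod r))$, where $r\delta\le1/2$. Then permute the rows and columns arbitrarily.

Assumptions (i) and (ii) hold with $a=b=s$. Apart from the background, each side has $r(2r-1)$ blocks of size $h$, and $\Delta^2=\delta^2s$. Theorem 2 applies once $\Delta^2$ is a large enough multiple of $r\ell^4$. This is compatible with $r\delta\le1/2$ when $r\le n^{1/4-\varepsilon}$ for a fixed $\varepsilon>0$. In this range, (1) requires $\Delta^2\gtrsim r^2$.

Theorem 1 gives the same gain with only two probabilities. Give all $r^2$ tiles probability $\frac12+\delta$. For each of the $r$ horizontal stripes of $2s$ rows, add a tile of that probability covering the stripe on $s$ new columns of its own, and do the same for the vertical stripes. Any two rows in different blocks now differ by the same amount $\pm\delta$ on $s$ consecutive columns, and likewise for columns. We have $k=O(r^2)$ and $N=O(rs)$, so again a large multiple of $r\ell^4$ suffices for $\Delta^2=\delta^2s$. For $r$ of order $n^{1/4}$, this replaces the requirement $\Delta^2\gtrsim n^{1/2}$ of (1) by $\Delta^2\gtrsim n^{1/4}\log^4n$.

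**The term $N$.** Suppose that a polynomial-time algorithm satisfied either theorem with $N$ replaced by $N^{1-\varepsilon}$ in (2) or (9), for some fixed $0<\varepsilon<1$. Apply it to an $n\times n$ root of probability $1/2$ with one exception of probability $1$ and side $s=\lceil n^{1/2-\varepsilon/4}\rceil$. Scanning all pairs of ranges in the output would reveal an $s\times s$ submatrix of 1s. This would refute the bipartite planted clique conjecture, which says that no polynomial-time algorithm can do so at such sizes; see [1] for the $\sqrt n$ algorithm. For small $\delta$, the scale $\delta^2s^2\approx n$ is also the threshold of low-degree polynomials for recovering one submatrix in Gaussian noise [16].

**The term $\sqrt k\,|J|$.** This term is necessary up to logarithmic factors, whatever the running time.

**Proposition 1.** *Let $m=n$ be large and even, let $k$ divide $n$, and suppose $\ell^{11}\le k\le n^{1/3}$. There is a family of orderable tilings, with $k$ column blocks and three row blocks, that satisfy the hypotheses of Theorem 1 for $p=1$ when the right side of (2) is replaced, for both rows and columns, by*
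$$c\,\ell^4N+\frac{\sqrt k\,|J|}{4000\,\ell}.$$
*For every algorithm there is a member of the family on which its output respects the blocks with probability less than $1/4$.*

*Proof.* The root has probability $1/2$. Divide the columns into $k$ equal groups. On the top $n/2$ rows and group $g$, place a tile of probability $g/(4k)$, for $g=1,\dots,k$.

Let $h=100\ell$, and define $\delta$ by $\delta^2n=\sqrt k/(10h)$. A member of the family is given by a set $U$ of $h$ rows in the bottom half and by signs $\sigma_1,\dots,\sigma_k$. On the rows $U$, place one tile of probability $\frac12+\delta$ on the positive groups and one of probability $\frac12-\delta$ on the negative groups, omitting a tile if it is empty. Listing the column groups by sign and the rows by block makes all tiles geometric.

Columns in different groups have sums differing by at least $n/(8k)\ge n^{2/3}/8$ on the top rows. A top row and a bottom row have total sums differing by at least $n/5$. Both differences are large enough. For a row of $U$ and a bottom row outside $U$, let $J$ consist of the groups with the majority sign. Then $|J|\ge n/2$ and
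$$S^2=\delta^2|J|^2\ge\frac{\sqrt k\,|J|}{2000\,\ell}.$$
Since $k\ge\ell^{11}$, half of the right side exceeds $c\ell^4N$ for large $n$. So the weakened condition holds.

Let $Q_U$ be the law of $A$ under uniformly random signs, and let $Q$ be its law when $\delta=0$. With independent sign vectors $\sigma,\sigma'$,
$$1+\chi^2(Q_U\,\|\,Q)=\mathbb E\prod_{g=1}^k(1+4\delta^2\sigma_g\sigma'_g)^{hn/k}\le\cosh^k\!\Big(\frac{4\delta^2hn}{k}\Big)\le e^{0.08}.$$
Hence $Q_U$ and $Q$ are at total variation distance less than $0.15$. The law $Q$ does not depend on $U$, and an ordering has at most $n$ ranges of length $h$. Averaged over $U$ and the signs, the probability that $U$ is a range of the output is therefore at most $0.15+n/\binom{n/2}{h}<1/4$. ∎

**Assumption (i).** This assumption cannot simply be dropped from Theorem 2. Divide the rows into four equal sets $X_1,\dots,X_4$ and the columns into four equal sets $Y_1,\dots,Y_4$. Let $P$ equal $0.8$ on $X_e\times Y_{e'}$ for distinct $e,e'\le3$, and $0.2$ elsewhere. For $\{g,e,e'\}=\{1,2,3\}$, this matrix is generated by a root with the four exceptions
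$$X_e\times(Y_g\cup Y_{e'}),\qquad X_{e'}\times(Y_g\cup Y_e),\qquad X_g\times Y_e,\qquad X_g\times Y_{e'} .$$
Each of the three tilings is orderable and satisfies (ii) with bands of linear width. Making it geometric forces $Y_g$ to lie between $Y_e$ and $Y_{e'}$, and an ordering can do this for only one $g$. The data have the same law in all three cases, so any algorithm succeeds with probability at most $1/3$ on one of them. These tilings also meet the size and similarity assumptions of [6]. Under those assumptions alone, a correct ordering must therefore be understood as one that respects the blocks.

## 5 Related Work

The model and the ordering problem are due to Gionis, Mannila, and Seppänen [6], whose proofs are deferred to a full version. Tatti and Vreeken [17] find optimal geometric subtiles once an ordering is given. Recursive Fiedler splitting is proved consistent for binary-tree block models of graphs by Lei, Li, and Lou [9].

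For general block models, McSherry [11] gave a spectral algorithm for exact recovery. Vu [18] obtained the condition $\Delta\gtrsim\sigma\sqrt{n/h}+\sqrt{\log n}$, where $\sigma^2$ bounds the variances. Giraud and Verzelen [7] analyze a semidefinite relaxation under a signal-to-noise condition of order $n/h$. Bipartite block models are studied in [12, 14, 19]. These results are sharper than ours in their own regimes, such as a few balanced blocks, or clustering only one side of a very unbalanced matrix. Our gain concerns blocks that are much thinner than the tiles. Chen and Xu [4] treat many planted submatrices with disjoint rows and columns, where this difference does not arise. Olanubi, Agar, and Ames [13] recover one dense submatrix among many.

The closest work is that of Even, Giraud, and Verzelen [5] on balanced biclustering with Gaussian noise. They show that the rows can be clustered at squared separation about $\sqrt k$ once the $k$ column blocks are known. They also give low-degree evidence that, for generic block means, column structure helps a polynomial-time algorithm only if the columns can be clustered on their own. Theorem 1 shows that tilings can behave differently: in the staggered examples, both sides are polynomially below (1), and both are recovered. There is no conflict, since (2) is additional structure.

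Several of our ingredients are borrowed. Sample splitting and projection onto indicators of provisional clusters appear in [11], and Lemma 3 follows the residual argument of [11, 18]. Comparing two points along normalized differences of other points is due to Bunea, Giraud, Royer, and Verzelen [3] and Royer [15]; see also [7]. We apply it after projection, with a truncation for sparse data. The dyadic step in Lemma 4 is the classical Rademacher–Menshov argument. Refining the order of rows by sums over provisional groups of columns is used for monotone matrices by Mao, Pananjady, and Wainwright [10]. To our knowledge, the impurity contraction of Lemmas 4 and 5, and the recovery conditions that follow from it, are new.

## 6 Concluding Remarks

We have shown that blocks of at least logarithmic size can be recovered in polynomial time when they are separated by range sums in unknown orderings. For orderable tilings with such blocks that also satisfy the contrast and band assumptions, we can make all tiles geometric. With bands of equal width, the signal needed is, up to logarithmic factors, the conjectured computational threshold for one square tile of that width.

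We have not optimized the constants or the logarithmic factors. We do not know whether Theorem 2 needs any lower bound on the block sizes, or how far assumption (i) can be weakened.

## References

1. N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures and Algorithms*, 13, 1998.
2. K. Booth and G. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *J. Comput. Syst. Sci.*, 13(3), 1976.
3. F. Bunea, C. Giraud, M. Royer, and N. Verzelen. PECOK: a convex optimization approach to variable clustering. Preprint, 2016.
4. Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267, 2014.
5. B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.
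6. A. Gionis, H. Mannila, and J. K. Seppänen. Geometric and combinatorial tiles in 0–1 data. In *PKDD*, 2004.
7. C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547, 2018.
8. J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1), 2015.
9. L. Lei, X. Li, and X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531, 2020.
10. C. Mao, A. Pananjady, and M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Annals of Statistics*, 48(6), 2020.
11. F. McSherry. Spectral partitioning of random graphs. In *FOCS*, 2001.
12. M. Ndaoud, S. Sigalla, and A. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. arXiv:1911.07987, 2019.
13. V. Olanubi, P. Agar, and B. Ames. Provably finding a hidden dense submatrix among many planted dense submatrices via convex programming. arXiv:2601.03946, 2026.
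14. H. Qing. Exact community recovery in bipartite networks. arXiv:2609.12445, 2026.
15. M. Royer. Adaptive clustering through semidefinite programming. In *NIPS*, 2017.
16. T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50(3), 2022.
17. N. Tatti and J. Vreeken. Discovering descriptive tile trees by mining optimal geometric subtiles. In *ECML PKDD*, 2012.
18. V. Vu. A simple SVD algorithm for finding hidden partitions. arXiv:1404.3918, 2014.
19. Z. Zhou and A. Amini. Optimal bipartite network clustering. arXiv:1803.06031, 2018.
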